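# Boolean Reformulations of Probabilistic Constraints with Variable Risk: The Number of Inequalities Needed

Claude

*Autonomous unpublished manuscript*

## Abstract

The Boolean reformulation of a joint probabilistic constraint with variable risk selects one cut point for each of $n$ random variables, and bounds the reliability level by the distribution function at the selected point. We ask how many linear inequalities this bound requires when no auxiliary variables are used. Let $n$ be fixed, and suppose that at most $r$ of $N$ equally likely scenarios may fail. On data without ties, the formulations of Lejeune and Shen contain $\Omega(r^n)$ inequalities. We show that the number needed in the worst case is of order $r^{\lfloor n/2\rfloor}$, up to a polylogarithmic factor when $n$ is odd. For scenarios sampled from a distribution whose copula density is bounded away from zero and infinity, the expected number is of order $(\varepsilon\sqrt N)^{n-1}$, where $\varepsilon\ge N^{-1/2}$ is the largest acceptable risk. For two random variables and no lower bound on the reliability, we give an exact formula in terms of a longest decreasing subsequence.

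**Key words:** chance-constrained programming, variable reliability, Boolean programming, relaxation complexity, matchings

## 1 Introduction

This paper studies the size of the mixed-integer reformulations proposed by Lejeune and Shen [13] for probabilistically constrained programs in which the reliability level is a decision variable. Their formulations are linearizations of the following Boolean Reformulation **BR**:

$$\textbf{BR}:\qquad \max\ \ q^{\mathsf T}x+ap\qquad\text{subject to}\qquad x\in X,\quad T(y)x\le d \tag{1}$$

$$y_j=\sum_{l=1}^{n_j}c_{jl}\lambda_{jl},\qquad \sum_{l=1}^{n_j}\lambda_{jl}=1,\qquad \lambda_{jl}\in\{0,1\},\qquad j\in J \tag{2}$$

$$p\ge \underline p \tag{3}$$

$$p\le F(y). \tag{4}$$

Here $F$ is the distribution function of a finitely supported random vector $\xi$ indexed by $J=\{1,\dots,n\}$, with $n\ge2$. The set $X$ contains the deterministic constraints, and $T(y)$ is the technology matrix when $\xi=y$. The binary variables $\lambda_{jl}$ select a cut point $c_{jl}$ for each random variable, and $\underline p\in[0,1)$ is the least reliability allowed. The probabilities enter through (4).

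The Boolean method is due to Lejeune [12], and Kogan and Lejeune [11] extend it to random technology matrices with fixed $p$. For variable $p$, Lejeune and Shen [13] enforce (4) with level indicators and covering inequalities. The number of inequalities matters in their experiments: removing redundant ones, which turns their model **EMP1** into **EMP2**, lowers the average solution time from about 320 seconds to about 10.

Still, **EMP2** keeps one inequality for each selection $y$ with $\underline p\le F(y)<1$. Suppose that there are $N$ equally likely scenarios without ties, that $\underline p>0$, and let $r=\lfloor(1-\underline p)N\rfloor$. A selection that leaves $r_j$ scenarios above $y_j$ has $F(y)\ge\underline p$ whenever $\sum_j r_j\le r$. Hence **EMP2** has at least $\binom{r+n}{n}-1$ such inequalities.

We ask how far this number can be reduced. Let $\kappa$ be the least number of linear inequalities in $(\lambda,p)$ that can replace (4) without changing the solution set of (2)–(4).

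Counting inequalities in a prescribed set of variables goes back to Jeroslow [8]. Kaibel and Weltge [9] develop the subject under the name of relaxation complexity; see [2] for recent progress. When $\underline p=0$, the number $\kappa$ is the multivariate version of the Barvinok rank [4] of the array of values of $F$. Polyhedral studies of chance constraints [10, 15] work with scenario variables and aim at convex hulls. With one auxiliary variable per scenario, (4) has a formulation of linear size (Remark 2), so $\kappa$ measures the cost of doing without such variables. We are not aware of an earlier study of $\kappa$.

Our main contribution is to determine the worst-case exponent of $\kappa$. For fixed $n$ and equally likely scenarios, the largest possible value of $\kappa$ lies between

$$\Omega\big(r^{\lfloor n/2\rfloor}\big)\qquad\text{and}\qquad r^{\lfloor n/2\rfloor}(\log r)^{O(1)},$$

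and the logarithmic factor is absent for even $n$. The upper bound extends to arbitrary probabilities, with $r$ replaced by the number of scenarios in a marginal tail.

The closest earlier result is the space partition of Overmars and Yap [18], which gives $O(r^{n/2})$ once it is applied to (4). This settles the upper bound for even $n$. For odd $n$, we save a further factor of nearly $\sqrt r$ by combining Sperner's lemma, a weighted form of Gallai's lemma on matchings, and Dilworth's theorem. In particular, three random variables require only a nearly linear number of inequalities, where **EMP2** uses a cubic number.

We also determine the expected order of $\kappa$ for sampled scenarios when the copula density is bounded away from zero and infinity. The exponent of $N$ is then $(n-1)/2$ for both parities. For $n=2$ and $\underline p=0$ we compute $\kappa$ exactly.

Section 2 introduces the inequalities that we use and reduces the question to a coloring problem. Section 3 treats two special structures. Section 4 proves the worst-case bounds. Section 5 considers sampled scenarios and general distributions, and Section 6 lists the remaining questions.

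## 2 Boolean Modeling with Attribution Rules

### 2.1 Recombinations and Attribution Inequalities

Let $\omega^1,\dots,\omega^N\in\mathbb R^n$ be the scenarios, not necessarily distinct, with probabilities $\pi_k>0$. Let $F_j$ be the $j$th marginal distribution function. As in [13], the **cut points** $c_{j1}<\dots<c_{jn_j}$ are the values $\omega^k_j$ with $F_j(\omega_j^k)\ge\underline p$. The set $\bar\Omega$ of **recombinations** is the product of the $n$ sets of cut points. A recombination $y$ is **sufficient** if $F(y)\ge\underline p$.

For a pair $e=\{i,j\}\subseteq J$, let $m_e$ be the number of scenarios with $\omega^k_i>c_{i1}$ and $\omega^k_j>c_{j1}$. We also set

$$m=\max_{j\in J}\big|\{k:\omega_j^k>c_{j1}\}\big|,\qquad h=\lfloor n/2\rfloor .$$

Then $m_e\le m$ and $n_j\le m+1$. For equally likely scenarios, $m\le r=\lfloor(1-\underline p)N\rfloor$.

A **matching** is a possibly empty set of disjoint pairs, and an empty product equals 1. A function is **additive** if it has the form $\sum_j g_j(y_j)$. Under (2), the additive functions of $y$ are exactly the affine functions of $\lambda$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ may depend on $n$.

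**Definition 1.** The **failure set** of scenario $k$ at $y$ is $V_k(y)=\{j:y_j<\omega^k_j\}$. An **attribution rule** is a map $\sigma:\{1,\dots,N\}\to J$. It is **exact** at $y$ if $\sigma(k)\in V_k(y)$ for every $k$ with $V_k(y)\neq\emptyset$.

A rule charges each scenario to one random variable. The function

$$F_\sigma(y)=1-\sum_{k:\ \sigma(k)\in V_k(y)}\pi_k$$

is additive and satisfies $F_\sigma(y)\ge F(y)$, with equality if and only if $\sigma$ is exact at $y$. In the variables $(\lambda,p)$, the **attribution inequality** $p\le F_\sigma(y)$ reads

$$p+\sum_{j\in J}\sum_{l=1}^{n_j}\Big(\sum_{k:\ \sigma(k)=j,\ \omega_j^k>c_{jl}}\pi_k\Big)\lambda_{jl}\le1. \tag{5}$$

A family of these inequalities can replace (4) as soon as one of its rules is exact at each recombination.

Our lower bounds use the midpoint argument of [8, 9]. We write $\wedge$ and $\vee$ for the componentwise minimum and maximum.

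**Definition 2.** Two recombinations $y,y'$ are **in conflict** if $y\wedge y'$ is sufficient and, for some $k$, the sets $V_k(y)$ and $V_k(y')$ are nonempty and disjoint.

**Lemma 1.** If the members of $Y\subseteq\bar\Omega$ are pairwise in conflict, then $\kappa\ge|Y|$.

*Proof.* Consider a finite system that replaces (4), and a sufficient recombination $y$. The system accepts $p=F(y)$ and rejects every larger value. One of its inequalities therefore has the form $p\le g(\cdot)$, with $g$ additive and $g(y)=F(y)$. Validity gives $g\ge F$ on all sufficient recombinations.

We have $V_k(y\vee y')=V_k(y)\cap V_k(y')$ and $V_k(y\wedge y')=V_k(y)\cup V_k(y')$. It follows that

$$F(y\vee y')+F(y\wedge y')-F(y)-F(y')=\sum_{k:\ V_k(y),V_k(y')\text{ nonempty and disjoint}}\pi_k. \tag{6}$$

For $y,y'$ in conflict, (6) is positive and all four points are sufficient. The same expression vanishes for $g$. Hence $g$ cannot agree with $F$ at both $y$ and $y'$. $\square$

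### 2.2 Corner Systems

The upper bounds depend only on two-dimensional projections of the scenarios.

**Definition 3.** A **corner system** assigns to each pair $e=\{i,j\}$ a finite set $P_e$ of **corners** $z=(z_i,z_j)$. Such a corner **separates** two points of $\mathbb R^n$ if they can be named $y,y'$ so that

$$y_i<z_i\le y'_i\qquad\text{and}\qquad y'_j<z_j\le y_j .$$

A set is **free** if no corner separates two of its points. We denote by $\chi(S)$ the least number of free sets that cover $S$.

**Lemma 2.** Let $P_e$ consist of the projections on $e$ of the $m_e$ scenarios counted in Section 2.1. There are $\chi(\bar\Omega)$ attribution rules such that one of them is exact at each recombination. In particular, $\kappa\le\chi(\bar\Omega)$.

*Proof.* Let $S\subseteq\bar\Omega$ be free, and let $y,y'\in S$. Suppose that $i\in V_k(y)\setminus V_k(y')$ and $j\in V_k(y')\setminus V_k(y)$. Then $(\omega_i^k,\omega_j^k)$ is a corner and separates $y$ from $y'$, which is impossible. So for each $k$ the sets $V_k(y)$, $y\in S$, are nested. Choose $\sigma(k)$ in the smallest nonempty one, or arbitrarily if all are empty. This rule is exact throughout $S$. $\square$

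A **box** is a product of bounded intervals that are closed on the left and open on the right. For a box $B$ and $I\subseteq J$, let $B_I$ be its projection on the coordinates in $I$. Let $m_e(B)$ be the number of corners of $P_e$ in the interior of $B_e$. Only these corners can separate two points of $B$. The number $\chi(B_I)$ refers to the pairs contained in $I$.

We identify the cells of a rectangular grid with integer vectors. A set of cells is a **weak antichain** if no member is strictly smaller than another in every coordinate.

**Lemma 3.** (i) For a box $B$ and a partition of $J$ into nonempty sets $I,I'$,

$$\chi(B)\le\chi(B_I)\,\chi(B_{I'})\prod_{i\in I,\ j\in I'}\big(1+m_{\{i,j\}}(B)\big).$$

In particular, $\chi(B)\le\prod_e(1+m_e(B))$.

(ii) For a finite family $\mathcal B$ of cells of one grid,

$$\chi\Big(\bigcup\mathcal B\Big)\le\max\Big\{\sum_{B\in A}\chi(B):\ A\subseteq\mathcal B\text{ is a weak antichain}\Big\}.$$

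*Proof.* (i) For $e=\{i,j\}$ with $i\in I$ and $j\in I'$, cut $B$ at the $i$th coordinates of the $m_e(B)$ corners. This gives at most $1+m_e(B)$ slabs, and no corner of $P_e$ separates two points of one slab. Classify the points of $B$ by these slabs and by the free sets that contain their two projections. Each class is free. The second bound follows by induction, since $\chi=1$ in dimension one.

(ii) Split each cell $B$ into $\chi(B)$ free pieces. Place one piece below another if its cell is strictly smaller in every coordinate. Componentwise comparable points are never separated, so the union of a chain of pieces is free. By Dilworth's theorem [5], the pieces can be covered by as many chains as there are elements in a largest antichain. That number is the stated maximum. $\square$

**Example 1.** Example 1 of [13] has two random variables, eight scenarios, $\underline p=0.6$, and eleven sufficient recombinations. Appendix A shows that $\kappa=2$.

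**Remark 1.** Suppose that $x\ge0$ and that $T$ has entries $t_{ij}\xi_j$ with $t_{ij}\ge0$. Then (1)–(4) imply $\mathbb P(T(\xi)x\le d)\ge p$. The converse, stated in [13], holds for $p>0$ when each row involves one random variable, but it can fail otherwise. Take the equally likely scenarios $(1,0)$ and $(0,1)$, the row $\xi_1x_1+\xi_2x_2\le1$, and $x=(1,1)$. The row holds almost surely, yet it is violated by every $y$ with $F(y)>1/2$. Our results concern the system (2)–(4) and do not use the converse.

**Remark 2.** With scenario variables $u_k$, in the manner of [15], constraint (4) can be written as $p+\sum_k\pi_ku_k\le1$ together with $u_k\ge\sum_{l:\,c_{jl}<\omega_j^k}\lambda_{jl}$ for all $j,k$. Eliminating $u$ gives the inequalities (5). They are thus Benders cuts, and our upper bounds count how many such cuts make the master problem exact at every recombination.

## 3 Reformulations for Two Special Structures

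### 3.1 Two Random Variables

Let $n=2$. Among the scenarios with $\omega_1^k>c_{11}$ and $\omega_2^k>c_{21}$, call a sequence **decreasing** if its first coordinates strictly increase and its second coordinates strictly decrease. Let $D$ be the largest length of such a sequence.

**Theorem 1.** For $n=2$, we have $\kappa\le D+1$. Equality holds if every recombination is sufficient, and in particular if $\underline p=0$.

*Proof.* We use the height function of Mirsky's theorem [17]. For $y\in\bar\Omega$, let $f(y)\in\{0,\dots,D\}$ be the largest length of a decreasing sequence whose members satisfy $\omega_1\le y_1$ and $\omega_2>y_2$. Suppose that a corner $z$ satisfies $y_1<z_1\le y_1'$ and $y_2'<z_2\le y_2$. Appending $z$ to a sequence counted for $y$ gives a sequence counted for $y'$, so $f(y')>f(y)$. The level sets of $f$ are therefore free, and Lemma 2 gives the upper bound.

Now let $z^1,\dots,z^D$ be a decreasing sequence. Put $z_1^0=c_{11}$, $z_2^{D+1}=c_{21}$, and $y^t=(z_1^t,z_2^{t+1})$ for $0\le t\le D$. For $t<t'$, scenario $z^{t'}$ has failure set $\{1\}$ at $y^t$ and $\{2\}$ at $y^{t'}$. If every recombination is sufficient, Lemma 1 gives $\kappa\ge D+1$. $\square$

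### 3.2 Bipartite Tail Dependence

The next result shows how matchings enter the problem.

**Proposition 1.** If the pairs $e$ with $m_e>0$ form a bipartite graph, then

$$\kappa\le\sum_{M\text{ matching}}\ \prod_{e\in M}m_e. \tag{7}$$

*Proof.* Let $I,I'$ be the two sides. Regard each corner $z\in P_{\{i,j\}}$, with $i\in I$ and $j\in I'$, as an edge of a multigraph. Vertices of $I$ prefer edges with larger coordinate, and vertices of $I'$ prefer edges with smaller coordinate. Ties are broken arbitrarily.

Let $E(y)$ be the set of edges with $z_i\le y_i$ and $z_j>y_j$. The algorithm of Gale and Shapley [7] gives a stable matching $M(y)\subseteq E(y)$. Thus every $z\in E(y)$ has an endpoint that weakly prefers an edge of $M(y)$ to $z$.

Suppose that $M(y)=M(y')$ and that $z$ separates $y$ and $y'$. We may assume that $z\in E(y)$, $z_i>y'_i$ and $z_j\le y'_j$. By stability, some $z'\in M(y)\subseteq E(y')$ satisfies $z_i\le z'_i\le y'_i$ or $z_j\ge z'_j>y'_j$. Both are contradictions. So the recombinations with a common matching form a free set, and the multigraph has at most as many matchings as the right-hand side of (7). $\square$

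## 4 Reformulations for Arbitrary Finite Distributions

### 4.1 A First Bound

We begin with the partition of Overmars and Yap [18].

**Proposition 2.** If $m\ge1$, then $\kappa=O(m^{n/2})$.

*Proof.* Let $K=\lfloor\sqrt m\rfloor+1$, and start with a box containing $\bar\Omega$. For $j=1,\dots,n$ in turn, cut every current box $B$ along coordinate $j$. For each pair $e\ni j$, fewer than $K$ cuts at quantiles leave at most $m_e(B)/K$ corners of $P_e$ in the interior of each piece. So each step multiplies the number of boxes by at most $nK$.

Every pair is treated twice. The final boxes therefore satisfy $m_e(B)\le m/K^2<1$ for all $e$, and are free. There are at most $(nK)^n$ of them. $\square$

For odd $n$ we shall do better by letting one inequality serve a whole chain of boxes. Lemma 3(ii) and the following theorem bound the number of chains.

**Projection inequality** (Engel, Mitsis, Pelekis and Reiher [6, Theorem 1.5]). If $A\subset\mathbb Z^n$ is a finite weak antichain, then $|A|\le\sum_{i=1}^n|\mathrm{pr}_i(A)|$, where $\mathrm{pr}_i$ deletes coordinate $i$.

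We therefore need families of boxes whose $n$ projections are all small. The shape of these boxes has to adapt to the local distribution of the corners.

### 4.2 Balanced Boxes

In this subsection $Q=[0,1)^n$, all corners have coordinates in $2^{-L}\mathbb Z$ for an integer $L\ge1$, and $m_e(Q)\ge1$ for every pair $e$. A **dyadic box** of level $\ell\in\mathbb Z_+^n$ is a subset of $Q$ of the form $\prod_j[b_j2^{-\ell_j},(b_j+1)2^{-\ell_j})$, with integers $b_j$. Dyadic rectangles in the unit square are defined in the same way, and $|R|$ is the area of $R$.

Corner counts can drop abruptly when a rectangle is halved. We smooth them with the dyadic strong maximal function of harmonic analysis:

$$W_e(R)=|R|\,\max\Big\{\frac{m_e(R')}{|R'|}:\ R'\supseteq R\text{ is a dyadic rectangle}\Big\}>0.$$

**Lemma 4.** The following hold for every pair $e$.

(i) $m_e(R)\le W_e(R)\le4^L|R|$.

(ii) If $R_1$ is obtained by halving one side of $R$, then $W_e(R)/2\le W_e(R_1)\le W_e(R)$.

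(iii) The sum of $W_e(R)$ over all dyadic rectangles of a given level is at most $L^2m_e(Q)$.

*Proof.* (i) Take $R'=R$ for the first bound. For the second, a dyadic rectangle $R'$ has at most $4^L|R'|$ interior points with coordinates in $2^{-L}\mathbb Z$.

(ii) The first bound holds because every rectangle containing $R$ contains $R_1$. For the second, let $R'$ attain the maximum for $R_1$. If $R'\supseteq R$, then $W_e(R)\ge2W_e(R_1)$. Otherwise $R'$ and $R_1$ have the same side in the halved direction. Replacing that side by its dyadic parent gives $R''\supseteq R$ with $m_e(R'')\ge m_e(R')$ and $|R|/|R''|=|R_1|/|R'|$.

(iii) Bound the maximum by a sum over the levels of $R'$. We have $m_e(R')=0$ unless both components of the level are smaller than $L$. Each of the at most $L^2$ remaining levels contributes $\sum_{R'}m_e(R')\le m_e(Q)$. $\square$

For a dyadic box $B$, give each pair $e$ the **weight** $\log_2W_e(B_e)$. Let $\nu(B)$ be the largest weight of a matching. Lemma 4(i) gives $0\le\nu(B)\le nL$. A matching is **near-optimal** for $B$ if its weight is at least $\nu(B)-2n$. Let $G(B)$ be the graph on $J$ formed by the pairs of weight greater than $2n^2$.

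**Definition 4.** A dyadic box $B$ of level $\ell$ is **balanced** if

(a) $G(B)$ is disconnected, and

(b) for each $i\in J$, some near-optimal matching $M_i$ covers every $j\ne i$ with $\ell_j>0$.

Condition (a) will allow an induction on $n$, and condition (b) will control the projections. To find balanced boxes we need a weighted and approximate form of Gallai's lemma (see [14]). Its proof adapts the classical exchange argument and is given in Appendix B.

**Lemma 5.** Give real weights to the pairs of $J$, let $\nu$ be the largest weight of a matching, and let $\delta\ge0$. Suppose that every vertex is missed by a matching of weight at least $\nu-\delta$. Suppose also that the pairs of weight greater than $(n-1)\delta$ form a connected graph on $J$. Then no matching of weight at least $\nu-\delta$ misses two vertices.

**Lemma 6.** Every $y\in Q$ lies in a balanced box whose level satisfies $\sum_j\ell_j\le2nL$.

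*Proof.* Let $B(\ell)$ be the dyadic box of level $\ell$ that contains $y$. Suppose that $\|\ell-\ell'\|_\infty\le1$. By Lemma 4(ii), passing from $\ell$ to $\ell'$ changes the weight of each pair by at most 2, and that of each matching by at most $n$. Consequently,

$$\text{an optimal matching for }B(\ell)\text{ is near-optimal for }B(\ell'). \tag{8}$$

Assume that the lemma fails for $y$. We label the integer points of the simplex $\Delta=\{\ell\ge0:\sum_j\ell_j\le2nL\}$ with $0,1,\dots,n$.

- If $G(B(\ell))$ is connected, the label is 0.
- Otherwise, fix an optimal matching for $B(\ell)$. It misses some $i$ with $\ell_i>0$, since $B(\ell)$ is not balanced. The label is one such $i$.

A label $i\ge1$ never occurs on the facet $\ell_i=0$. On the facet $\sum_j\ell_j=2nL$, some $\ell_i$ is at least $2L$. Lemma 4(i) then shows that all pairs containing $i$ have nonpositive weight, so $i$ is isolated and label 0 does not occur. We thus have a Sperner labeling.

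The hyperplanes $\ell_i+\dots+\ell_j\in\mathbb Z$, for $i\le j$, give the standard triangulation of $\Delta$. Its vertices are integer points and each of its simplices lies in a unit cube. By Sperner's lemma, one simplex has vertices $\ell^0,\dots,\ell^n$ with labels $0,\dots,n$.

For $i\ge1$, let $M_i$ be the matching fixed at $\ell^i$. It misses $i$, and by (8) it is near-optimal for $B(\ell^0)$. Since $G(B(\ell^0))$ is connected, Lemma 5 with $\delta=2n$ shows that $M_i$ covers every vertex other than $i$.

By (8) again, all the $M_i$ are near-optimal for $B(\ell^1)$. The graph $G(B(\ell^1))$ is disconnected. Hence $B(\ell^1)$ is balanced, a contradiction. $\square$

### 4.3 The Matching Bound

For a box $B$, let $\Phi(B)=\max_M\prod_{e\in M}m_e(B)$, where $M$ ranges over the matchings of its coordinates. Put $\gamma(n)=n^2+2n-3$.

**Theorem 2.** Let $n\ge1$ and $L\ge1$ be integers. If all corners have coordinates in $2^{-L}\mathbb Z$, then $Q=[0,1)^n$ satisfies

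$$\chi(Q)=O\big(L^{\gamma(n)}\,\Phi(Q)\big).$$

*Proof.* We use induction on $n$. For $n=1$, we have $\chi(Q)=\Phi(Q)=1$. Let $n\ge2$. If $m_e(Q)=0$, add the corner $(1/2,1/2)$ to $P_e$. This leaves $\Phi(Q)$ unchanged and does not decrease $\chi(Q)$, so Section 4.2 applies.

*(i) One balanced box.* Let $B$ be balanced. Split $J$ into nonempty sets $I,I'$ that are joined by no edge of $G(B)$. Every pair $e$ between them has $m_e(B)\le2^{2n^2}$.

Rescaling a dyadic interval to $[0,1)$ maps $2^{-L}\mathbb Z$ into itself, so the induction hypothesis applies to $B_I$ and $B_{I'}$. Since $\gamma$ is convex and $\gamma(1)=0$, we have $\gamma(|I|)+\gamma(|I'|)\le\gamma(n-1)$. Moreover, $\Phi(B_I)\Phi(B_{I'})\le\Phi(B)\le2^{\nu(B)}$. Lemma 3(i) now gives

$$\chi(B)=O\big(L^{\gamma(n-1)}\,2^{\nu(B)}\big). \tag{9}$$

*(ii) Boxes of one type.* For every balanced box with $\sum_j\ell_j\le2nL$, fix matchings as in Definition 4. The **type** of the box is $(\ell,M_1,\dots,M_n,v)$, where $v=\lfloor\nu(B)\rfloor$. The boxes of one type form a family $\mathcal B$ of cells of one grid.

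Fix $i\in J$. The matching $M_i$ covers every $j\ne i$ with $\ell_j>0$. Hence the tuple of rectangles $(B_e)_{e\in M_i}$ determines $\mathrm{pr}_i(B)$. For $B\in\mathcal B$, this tuple satisfies

$$\prod_{e\in M_i}W_e(B_e)\ge2^{v-2n}.$$

By Lemma 4(iii), the sum of these products over all tuples of the given level is at most

$$\prod_{e\in M_i}L^2m_e(Q)\le L^n\Phi(Q).$$

It follows that $|\mathrm{pr}_i(\mathcal B)|\le4^nL^n\Phi(Q)2^{-v}$ for every $i$. By the projection inequality, every weak antichain in $\mathcal B$ has at most $n4^nL^n\Phi(Q)2^{-v}$ members. Lemma 3(ii) and (9) yield

$$\chi\Big(\bigcup\mathcal B\Big)=O\big(L^{\gamma(n-1)+n}\,\Phi(Q)\big).$$

*(iii) All types.* There are $O(L^{n+1})$ types, and their boxes cover $Q$ by Lemma 6. Summing over the types completes the induction, because $\gamma(n-1)+2n+1=\gamma(n)$. $\square$

**Theorem 3.** For every finite distribution and every $\underline p$, there is a family of

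$$O\Big(\big(\log_2(m+2)\big)^{n^2+2n-3}\ \max_{M\text{ matching}}\prod_{e\in M}m_e\Big)$$

attribution rules such that one of them is exact at each recombination. In particular, for $m\ge1$,

$$\kappa=O\big(m^{\lfloor n/2\rfloor}(\log_2(m+2))^{n^2+2n-3}\big).$$

For even $n$, the logarithmic factor in this last bound can be omitted.

*Proof.* Let $L=\lceil\log_2(m+2)\rceil$. The coordinates of the corners in Lemma 2 are cut points, because every scenario value above $c_{j1}$ is a cut point. The maps $c_{jl}\mapsto(l-1)2^{-L}$ preserve separation and send $\bar\Omega$ into $Q$, with $m_e(Q)\le m_e$. Apply Theorem 2 and Lemma 2. The statement for even $n$ is Proposition 2. $\square$

### 4.4 Lower Bounds

**Theorem 4.** Let $N\ge1$, $\underline p\in(0,1)$ and $r=\lfloor(1-\underline p)N\rfloor$.

(i) There are $N$ equally likely scenarios for which $\kappa>(r/h)^h$.

(ii) If $r\ge h\ge2$, there are $N$ equally likely scenarios for which more than $(r/h)^{h-1}$ linear inequalities in $\lambda$ are needed to express $F(y)\ge\underline p$ under (2).

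*Proof.* For an integer $s\ge0$, define $hs$ **block scenarios**. For $1\le g\le h$ and $1\le u\le s$, scenario $(g,u)$ has coordinates $2g-1$ and $2g$ equal to $u$ and $s+1-u$, and all others equal to zero. For $t\in\{0,\dots,s\}^h$, define $y(t)$ by $y_{2g-1}=t_g$ and $y_{2g}=s-t_g$, with $y_n=0$ if $n$ is odd.

At $y(t)$, the failure set of $(g,u)$ is $\{2g-1\}$ if $u>t_g$, and $\{2g\}$ if $u\le t_g$.

(i) Take $s=\lfloor r/h\rfloor$ and place all other scenarios at the origin. Then $F(0)\ge\underline p$, so every $y(t)$ is a recombination and all recombinations are sufficient. If $t_g<t'_g$, scenario $(g,t'_g)$ puts $y(t)$ and $y(t')$ in conflict. Lemma 1 gives $\kappa\ge(s+1)^h$.

(ii) Take $s=\lfloor(r+1)/h\rfloor\ge1$. Place $r+1-hs$ further scenarios at $(s+1,\dots,s+1)$ and the rest at the origin. At most $r$ scenarios are positive in any one coordinate, so every $y(t)$ is a recombination. It fails exactly the $r+1$ nonzero scenarios and is insufficient. Any recombination that dominates a block scenario is sufficient.

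Consider the $(s+1)^{h-1}$ vectors $t$ whose sum is divisible by $s+1$. Any two of them, $t$ and $t'$, differ in at least two positions $g$ and $g'$. Exchange coordinates between $y(t)$ and $y(t')$ so that the first point receives the larger values in block $g$, and the second receives the larger values in block $g'$.

Both new points dominate a block scenario and are sufficient. The sum of their $\lambda$-vectors equals that of $y(t)$ and $y(t')$. No valid inequality can therefore exclude both $y(t)$ and $y(t')$. $\square$

Theorems 3 and 4(i) determine the worst-case exponent. The instance in (i) also attains (7) with equality.

Part (ii) limits what can be gained by fixing $p$. It also applies to any system in $\lambda$ and the level indicators of [13] that, for each indicated level, accepts exactly the recombinations reaching that level: fix the indicators at the lowest level. Such indicators can lower the exponent by at most one.

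## 5 Sampled Scenarios and General Distributions

### 5.1 Sampled Scenarios

We now draw the scenarios independently from a common distribution and give each probability $1/N$. Let $\varepsilon=1-\underline p$.

**Theorem 5.** Suppose that the sampling distribution has continuous marginals and a copula density with values in $[\beta_0,\beta_1]$, where $0<\beta_0\le\beta_1<\infty$. If $\varepsilon\sqrt N\ge1$, then

$$\mathbb E\,\kappa=\Theta\big((\varepsilon\sqrt N)^{n-1}\big),$$

with constants that depend only on $n$, $\beta_0$ and $\beta_1$.

*Proof.* The number $\kappa$ depends only on the order of the scenarios in each coordinate. We may therefore assume that the marginals are uniform on $[0,1]$.

*(i) Upper bound.* Let $\varepsilon'=\min\{1,2\varepsilon\}$ and $Q'=[1-\varepsilon',1)^n$. A cut point has at most $\varepsilon N$ scenarios above it. By Chernoff's bound, $\bar\Omega\not\subseteq Q'$ has probability at most $n\exp(-\varepsilon N/4)$. Since $\kappa\le|\bar\Omega|\le(\varepsilon N+1)^n$, this event contributes $O(1)$ to $\mathbb E\kappa$. It remains to bound $\mathbb E\chi(Q')$.

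Divide $Q'$ into $K^n$ equal cells, with $K=\lceil\varepsilon\sqrt N\rceil$. For a pair $e$ and a square $R$ of the projected grid, let $X_e(R)$ count the scenarios that project into $R$. With $\theta=\binom n2$, Lemma 3(i) gives

$$\chi(B)\le\prod_e\big(1+X_e(B_e)\big)\le\sum_e\big(1+X_e(B_e)\big)^\theta .$$

Let $Z_e$ be the maximum of $\sum_{R\in A}(1+X_e(R))^\theta$ over the weak antichains $A$ of the $K\times K$ grid.

For $e=\{i,j\}$, group the cells $b\in\{1,\dots,K\}^n$ by the differences $b_u-b_i$, $u\notin e$. There are at most $(2K)^{n-2}$ groups. Within a group, projection on $e$ is injective and sends weak antichains to weak antichains. Lemma 3(ii) therefore gives

$$\chi(Q')\le(2K)^{n-2}\sum_eZ_e. \tag{10}$$

We bound $Z_e$ level by level, as is done for greedy lattice paths [16]. For $t\ge1$, let $Y_t$ be the largest size of a weak antichain of squares with $X_e(R)\ge t$.

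Each square has probability at most $4\beta_1/N$. Hence $s$ given squares all contain at least $t$ scenarios with probability at most $\rho_t^s$, where $\rho_t=(4\beta_1)^t/t!$.

A weak antichain of $s$ squares can be listed with one coordinate nondecreasing and the other nonincreasing. Thus $s<2K$, and there are at most $\binom{K+s-1}{s}^2\le(9K/s)^{2s}$ such antichains. It follows that

$$\mathbb EY_t\le\sum_{s\ge1}\min\big\{1,(9K\sqrt{\rho_t}/s)^2\big\}\le18K\sqrt{\rho_t}.$$

Consequently,

$$\mathbb EZ_e\le2K+\sum_{t\ge1}(t+1)^\theta\,\mathbb EY_t=O(K).$$

Together with (10), this proves $\mathbb E\kappa=O(K^{n-1})$.

*(ii) Lower bound.* Choose a constant $\Lambda>0$ such that

$$\sum_{s\ge1}(2s+1)^n\exp(-\beta_02^{-n}\Lambda^2s)\le\tfrac14. \tag{11}$$

Put $\eta=\Lambda/\sqrt N$ and $H=\lfloor\varepsilon/(4n\eta)\rfloor$. Some set $S\subseteq\{0,\dots,H\}^n$ of vectors with a common coordinate sum has $|S|\ge(H+1)^{n-1}/n$. For $b\in S$, let $y(b)=\mathbf 1-\eta b$. All these points dominate $y^0=(1-\varepsilon/(4n))\mathbf 1$.

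We have $\mathbb E[1-F(y^0)]\le\varepsilon/4$. By Markov's inequality, the event $\mathcal E=\{F(y^0)>\underline p\}$ has probability at least $3/4$. On $\mathcal E$, round each coordinate of a point $y\ge y^0$ down to the nearest scenario value. This gives a sufficient recombination with the same failure sets, and the rounding commutes with $\wedge$.

Let $b,b'\in S$ with $\|b-b'\|_\infty=s\ge1$. Their sums agree, so there are $i,j$ with $b_i>b_i'$, $b_j<b_j'$ and $(b_i-b_i')(b_j'-b_j)\ge s$. Consider the region

$$y_i(b)<\omega_i\le y_i(b'),\qquad y_j(b')<\omega_j\le y_j(b),\qquad \omega_u\le\tfrac12\quad(u\ne i,j).$$

A scenario in this region has failure set $\{i\}$ at $y(b)$ and $\{j\}$ at $y(b')$. The region contains no scenario with probability at most $\exp(-\beta_02^{-n}\Lambda^2s)$.

Call $b$ good if such a scenario exists for every $b'\in S\setminus\{b\}$. By (11), each $b$ is good with probability at least $3/4$. On $\mathcal E$, the rounded good points are pairwise in conflict. Lemma 1 gives $\mathbb E\kappa\ge|S|/2$. Since $H+1\ge\varepsilon\sqrt N/(4n\Lambda)$, the proof is complete. $\square$

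In one case we obtain the limiting distribution.

**Corollary 1.** Let $n=2$ and $\underline p=0$, and sample from a distribution with independent continuous components. Then $(\kappa-2\sqrt N)/N^{1/6}$ converges in distribution to the Tracy–Widom law of the Gaussian unitary ensemble.

*Proof.* The ranks of the scenarios form a uniform random permutation. Let $D_N$ be the length of its longest decreasing subsequence. The definition of $D$ excludes at most two scenarios, so Theorem 1 gives $|\kappa-D_N|\le1$. Baik, Deift and Johansson [3] prove the stated convergence for $D_N$. $\square$

### 5.2 Approximation of General Distributions

The exponent $\lfloor n/2\rfloor$ also governs approximate formulations, whatever the support of the distribution.

**Corollary 2.** Let $G$ be any distribution function on $\mathbb R^n$, and let $0<\delta<1/2$. There are at most $\delta^{-h}(\log_2(2/\delta))^{O(1)}$ additive functions whose pointwise minimum is within $\delta$ of $G$ everywhere. For each $\delta$, some $G$ requires $\Omega(\delta^{-h})$ functions.

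*Proof.* By Sklar's theorem, $G$ is a copula composed with the marginals. This composition preserves additivity, so it suffices to treat a copula.

Aistleitner and Dick [1, Theorem 1] show that, for every probability measure on $[0,1]^n$ and every $N$, there are $N$ points whose empirical distribution function $F$ has uniform error at most $63\sqrt n\,(2+\log_2N)^{(3n+1)/2}/N$. Take the least $N$ for which this is at most $\delta$.

Add an auxiliary scenario strictly below these points, and apply Theorem 3 with $\underline p=0$. For the original scenarios, every $y\in\mathbb R^n$ has the same failure sets as some recombination. Exactness depends only on failure sets. The resulting rules, restricted to the original scenarios, therefore satisfy $F=\min_\sigma F_\sigma$ everywhere.

For the lower bound, we may assume that $\delta$ is small. Take the $hs$ block scenarios of Theorem 4 and the origin, all equally likely, with $s$ the largest integer such that $hs+1<1/(4\delta)$. For any two points $y(t)$, expression (6) exceeds $4\delta$. An additive function $g\ge G-\delta$ can thus satisfy $g\le G+\delta$ at only one of these $(s+1)^h$ points. $\square$

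## 6 Conclusions and Future Research

For a fixed number $n$ of random variables, we have determined the worst-case exponent of the number of inequalities that link the cut points to a variable reliability level without auxiliary variables. It equals $\lfloor n/2\rfloor$, whereas the formulations of [13] have exponent at least $n$ on equally likely scenarios without ties. Inequalities that charge each scenario to one random variable attain this exponent.

The constants in Theorem 3 grow quickly with $n$, and we make no claim about solution times. Two gaps remain. First, we do not know whether the logarithmic factor is needed for odd $n$. It would disappear if (7) held without the bipartite assumption. Second, for a fixed reliability level and $n\ge4$, our results place the worst-case exponent between $\lfloor n/2\rfloor-1$ and $\lfloor n/2\rfloor$, but do not determine it.

## APPENDIX

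## A Formulation for Example 1

The data of [13] are as follows.

| $\omega^k$ | (2,2) | (2,4) | (2,5) | (3,2) | (3,3) | (4,1) | (4,4) | (5,2) |
|---|---|---|---|---|---|---|---|---|
| $\pi_k$ | 0.50 | 0.05 | 0.22 | 0.05 | 0.05 | 0.04 | 0.03 | 0.06 |

For $\underline p=0.6$, both random variables have cut points $2,3,4,5$. Only $(3,3)$ and $(4,4)$ exceed the lowest cut point in both coordinates, so $D=1$. Every other scenario can fail in at most one coordinate and is charged to that coordinate. Charging both $(3,3)$ and $(4,4)$ to $\xi_1$, or both to $\xi_2$, gives

$$p+0.23\lambda_{11}+0.13\lambda_{12}+0.06\lambda_{13}+0.27\lambda_{21}+0.27\lambda_{22}+0.22\lambda_{23}\le1,$$

$$p+0.15\lambda_{11}+0.10\lambda_{12}+0.06\lambda_{13}+0.35\lambda_{21}+0.30\lambda_{22}+0.22\lambda_{23}\le1.$$

The first rule is exact when $y_1\le y_2$, and the second when $y_2\le y_1$. These two inequalities therefore replace (4).

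The recombinations $(3,4)$ and $(4,3)$ are in conflict, since $F(3,3)=0.6$ and scenario $(4,4)$ fails them in different coordinates. Hence $\kappa=2$.

## B Proof of Lemma 5

*Proof.* Write $w$ for the weights. For distinct vertices $u,v$, let

$$\operatorname{def}(u,v)=\nu-\max\{w(M):\ M\text{ is a matching that misses }u\text{ and }v\}.$$

The pair $\{u,v\}$ can be added to such a matching, so $\operatorname{def}(u,v)\ge w(\{u,v\})$. We claim that, for distinct $u,t,v$,

$$\operatorname{def}(u,v)\ge\min\{\operatorname{def}(u,t),\operatorname{def}(t,v)\}-\delta. \tag{12}$$

Let $M$ attain $\operatorname{def}(u,v)$. If $M$ misses $t$, then (12) is immediate. Otherwise, take a matching $M'$ that misses $t$ and has $w(M')\ge\nu-\delta$. The component of $M\triangle M'$ that contains $t$ is an alternating path $P$ with endpoint $t$. The vertices $u$ and $v$ have degree at most one in $M\triangle M'$, so at most one of them lies on $P$.

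The matching $M\triangle P$ therefore misses $t$ and one of $u,v$. Its weight is

$$w(M\triangle P)=w(M)+w(M')-w(M'\triangle P)\ge w(M)-\delta,$$

which proves (12).

Any two distinct vertices $u,v$ are joined by a path of $s\le n-1$ pairs, each of weight greater than $(n-1)\delta$. Applying (12) along this path gives

$$\operatorname{def}(u,v)>(n-1)\delta-(s-1)\delta\ge\delta.$$

Every matching that misses both $u$ and $v$ thus has weight less than $\nu-\delta$. $\square$
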